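# Exact Robustness Limits of Transition-Based Inference for Multidimensional Diffusion Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much contamination a procedure for a diffusion can withstand if it sees the data only through windows of $k+1$ consecutive observations, sampled at step $h$. Minimum divergence estimators based on transition densities have $k=1$. Let two drifts $a,a'$ share the diffusion matrix $\Sigma$ and the invariant law $\mu$, which is possible exactly in dimension $d\ge2$. The smallest fraction of replaced observations that makes their window laws identical is
$$(1+o(1))\sqrt{\frac{kh}{8\pi}}\int|\Sigma^{-1/2}(a-a')|\,d\mu$$
as $kh\to0$, uniformly in $k$. It doubles when the outlier times are independent of the process. Tolerating a fixed fraction of outliers therefore requires $k$ of order $1/h$. For Bernoulli outlier times, order $\log(1/h)$ is necessary and sufficient. We also establish a sharp threshold for tests based on arbitrary additive statistics, and obtain the exact minimax bias for the Ornstein–Uhlenbeck drift matrix, with an estimator that approaches it.

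## 1 Introduction

Inference for a discretely observed diffusion usually rests on a contrast summed over consecutive pairs of observations. The Gaussian quasi-likelihood is the standard choice, and a few outliers can ruin it. A common remedy keeps the sum over pairs and replaces the summand by a bounded one.

Barick (2026) carries this out for multidimensional diffusions with the minimum density power divergence estimator (MDPDE). That paper proves consistency and asymptotic normality for clean data, and reports stable simulations under 5% to 20% of Gaussian additive outliers. Its limit theory closely parallels the scalar one.

The present paper asks whether the same parallel holds for robustness. **Can any procedure built from consecutive pairs resist a fixed fraction of arbitrary outliers at high frequency? If not, how long a window does it need?**

The answer depends on the dimension. For $d=1$ the drift is determined by the diffusion coefficient and the invariant law, and a few outliers change the invariant law only slightly. For $d\ge2$ the drift has a rotational component that the invariant law does not see. We show that a fraction of order $\sqrt{kh}$ of outliers hides this component completely from windows of $k+1$ observations, and we find the exact constant. No choice of divergence, weights or tuning parameter avoids the bound, nor does the use of exact transition densities.

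Section 2 reviews earlier work. Subsection 3.1 defines the contamination models, and Subsection 3.2 states the results. Section 4 evaluates the formulas for the design of Barick (2026), and Section 5 concludes. All proofs are in the Appendix.

## 2 Literature Survey

The density power divergence is due to Basu et al. (1998). Lee and Song (2013) applied it to scalar diffusions, and Barick (2026) to multidimensional ones. Nakagawa and Shimizu (2026) treat the $\gamma$-divergence in the scalar case and compute conditional influence functions in the sense of La Vecchia and Trojani (2010). The limit theorems for these divergence estimators concern uncontaminated diffusions. Eguchi and Masuda (2025) do allow jumps and spikes, but estimate volatility on a fixed horizon, with the drift as a nuisance.

For time series, Künsch (1984) studied estimators as functionals of finite-dimensional marginals. We use that viewpoint together with the replacement model of Martin and Yohai (1986). Muler, Peña and Yohai (2009) limit the propagation of outliers by recursively computed residuals, which have no finite window. Ruwanpathirana and Tyagi (2026) give error bounds for vector autoregressions with replaced states. Their bounds involve a stability constant that diverges under high-frequency sampling.

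For independent data, lower bounds on bias come from finding two models whose contamination neighbourhoods meet; see Huber (1964), Donoho and Liu (1988), and He and Simpson (1993). We borrow this principle. The difficulty here is that windows overlap. One outlier enters $k+1$ of them, and a contaminated window law must be produced by an actual contaminated path.

The closest precedent for the role of dimension is Diehl, Friz and Mai (2016). They show that the drift MLE, which is continuous in the uniform norm for the scalar Ornstein–Uhlenbeck process, is discontinuous for the bivariate one because of the Lévy area. That result concerns one estimator and uniformly small perturbations. To our knowledge, no earlier work gives a contamination limit for all window-based procedures in this setting, or its dependence on the window length.

## 3 Window-Based Inference for Multidimensional Diffusion Processes

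### 3.1 Contamination and Window Functionals

Let $X$ be a stationary process in $\mathbb R^d$, sampled at step $h$. A *contamination* of $X$ is a sequence $(Y_i)_{i\in\mathbb Z}$ with indicators $I_i\in\{0,1\}$ such that $(X_{ih},Y_i,I_i)_{i\in\mathbb Z}$ is stationary and ergodic, and
$$Y_i=X_{ih}\quad\text{whenever } I_i=0 .$$
Its *level* is $\mathbb P(I_0=1)$. The values $Y_i$ with $I_i=1$ are unrestricted. We distinguish three models for the outlier times:

- *adaptive*: there is no further restriction;
- *oblivious*: $(I_i)$ is independent of $X$;
- *Bernoulli*: $(I_i)$ is i.i.d. and independent of $X$.

For $k\ge1$, the *window law* $\mathcal W_k(Y)$ is the law of $(Y_0,\dots,Y_k)$, and $\tau=kh$ is the duration of the window. A *window functional* is any function of $\mathcal W_k(Y)$. It may depend on $h$ and $k$, and no continuity is required.

For example, the MDPDE with tuning parameter $\alpha>0$ minimizes $n^{-1}\sum_{i=1}^nV^\alpha(Y_{i-1},Y_i;\beta,\Sigma)$, where
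$$V^\alpha(x,y;\beta,\Sigma)=(\det\Sigma)^{-\alpha/2}\Big[(1+\alpha)^{-d/2}-\big(1+\tfrac1\alpha\big)e^{-\frac{\alpha}{2h}|\Sigma^{-1/2}(y-x-ha(x,\beta))|^2}\Big].$$
For fixed $h$ this criterion converges to $\int V^\alpha\,d\mathcal W_1(Y)$. The MDPDE functional is thus a window functional with $k=1$.

Two processes are *$k$-confusable at level $\epsilon$* if they have contaminations $Y,Y'$ of level at most $\epsilon$ with
$$\mathcal W_k(Y)=\mathcal W_k(Y').$$
Every window functional then takes the same value on both. We write $\epsilon^{\rm ad}_{k,h}$ and $\epsilon^{\rm ob}_{k,h}$ for the infimum of such $\epsilon$ in the adaptive and oblivious models.

### 3.2 Model and Main Results

We compare two diffusions
$$dX_t=a(X_t)\,dt+\Sigma^{1/2}dW_t,\qquad dX'_t=a'(X'_t)\,dt+\Sigma^{1/2}dW'_t,\qquad a\ne a'. \tag{3.1}$$

**Assumption 3.1.**

- (A1) The drifts are globally Lipschitz, and $\Sigma$ is positive definite.
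- (A2) The processes are stationary, with invariant laws $\mu,\mu'$ having finite second moments.
- (A3) Their strong mixing coefficients are integrable over $[0,\infty)$.

**Remark 1.** Under (A1)–(A2) the transition densities are positive. The invariant laws therefore have positive densities, and the sampled chains are mixing. Condition (A3) is used only for statements about samples.

**Example 1.** Let $a(x)=B(x-\xi)$ with $B$ stable. Then (A1)–(A3) hold with $\mu=N(\xi,\Gamma)$, where $B\Gamma+\Gamma B^\top=-\Sigma$. Equivalently,
$$B=(A-\tfrac12\Sigma)\Gamma^{-1},\qquad A^\top=-A. \tag{3.2}$$
Every skew-symmetric $A$ gives a stable $B$ with the same invariant law (cf. Hwang, Hwang-Ma and Sheu, 1993). Replacing $A$ by $-A$ reverses time.

When $\mu=\mu'$, put
$$c=\frac1{\sqrt{2\pi}}\int|\Sigma^{-1/2}(a-a')|\,d\mu .$$

**Theorem 1 (Exact confusion level).** *Assume (A1)–(A2). The following hold as $\tau=kh\to0$, uniformly in $k\ge1$.*

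*(i) If $\mu=\mu'$, then*
$$\epsilon^{\rm ad}_{k,h}=\big(\tfrac c2+o(1)\big)\sqrt\tau,\qquad \epsilon^{\rm ob}_{k,h}=(c+o(1))\sqrt\tau .$$

*(ii) If $\Delta=\sup_E|\mu(E)-\mu'(E)|>0$, then $\epsilon^{\rm ad}_{k,h}\to\Delta/2$ and $\epsilon^{\rm ob}_{k,h}\to\Delta/(1+\Delta)$.*

**Remark 2.** To first order, $c\sqrt\tau$ is the total variation distance between the clean window laws. The thresholds are thus those that would hold if each observation belonged to a single window. The lower bounds in (i) use only $(Y_0,Y_k)$, so the interior of the window contributes nothing at this order.

**Corollary 1 (Role of the dimension).** *Assume (A1)–(A2), and let $h\to0$.*

*(i) If $d=1$, then $\epsilon^{\rm ad}_{1,h}$ has a positive limit for every pair $a\neq a'$.*

*(ii) If $d\ge2$, then for every $a$ there is a Lipschitz $a'\ne a$ with $\mu'=\mu$. For any such pair, $\epsilon^{\rm ad}_{k,h}$ and $\epsilon^{\rm ob}_{k,h}$ stay bounded away from zero if and only if $kh$ does.*

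The contaminations behind Theorem 1 come in patches. Simulation studies usually scatter the outliers at random times. This shortens the required window, but no bounded window suffices.

**Theorem 2 (Bernoulli outlier times).** *Assume (A1)–(A2) and $\mu=\mu'$, and fix $0<\epsilon<1/2$. There is a constant $C$ such that, for all small $h$, in the Bernoulli model:*

*(i) the processes are $k$-confusable at level $\epsilon$ if $k\le\dfrac{\log(1/h)}{11\log(1/\epsilon)}$;*

*(ii) they are not if $k\ge C\log(1/h)$.*

We now turn to samples $X_0,X_h,\dots,X_{nh}$, with $h$, $k$ and $\epsilon\in(0,1]$ depending on $n$. An adversary sees the sample and replaces at most $\epsilon n$ of its values. An *additive test* decides between $a$ and $a'$ according to whether
$$S_n=\sum_{i=0}^{n-k}\psi_n(Y_i,\dots,Y_{i+k})$$
exceeds a number $t_n$. Here $\psi_n$ is any real measurable function, not necessarily bounded or integrable. Comparing the MDPDE criterion at two parameter values is one example. The *risk* of a test is the sum of its two worst-case error probabilities, so that ignoring the data gives risk one.

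**Theorem 3 (Sharp threshold for additive tests).** *Assume (A1)–(A3), $\mu=\mu'$, $\tau\to0$ and $\epsilon^2nh\to\infty$.*

*(i) If $\limsup\epsilon/\sqrt\tau<c/2$, some sequence of additive tests has risk tending to zero.*

*(ii) If $\liminf\epsilon/\sqrt\tau>c/2$, every sequence of additive tests has risk at least $1-o(1)$.*

Finally, consider estimation in Example 1 with all parameters unknown. Write $\theta=(\nu,A)$, where $\nu=(\xi,\Gamma,\Sigma)$ with $\Gamma,\Sigma$ positive definite. The target is a linear form $\varphi(B)$, such as an entry of $B$. With $Z$ standard normal in $\mathbb R^d$, define
$$\kappa(\nu)=\max\big\{\varphi(D\Gamma^{-1}):\ D^\top=-D,\ \ \mathbb E|\Sigma^{-1/2}D\Gamma^{-1/2}Z|\le1\big\}. \tag{3.3}$$
For a window functional $\mathcal T$, let $\operatorname{Bias}(\mathcal T,\theta)$ be the supremum of $|\mathcal T(\mathcal W_k(Y))-\varphi(B)|$ over adaptive contaminations of level at most $\epsilon$.

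**Theorem 4 (Exact minimax bias).** *Let $\tau\to0$ and $\epsilon/\sqrt\tau\to b\in(0,\infty)$.*

*(i) Fix $(\nu,A)$, and let $D$ attain (3.3). Every sequence of window functionals satisfies*
$$\liminf\ \sup_{|t|\le\sqrt{2\pi}\,b}\operatorname{Bias}\big(\mathcal T,(\nu,A+tD)\big)\ \ge\ \sqrt{2\pi}\,b\,\kappa(\nu).$$

*(ii) For every compact parameter set $\Theta$ and $\eta>0$, there are functionals of the law of $(Y_0,Y_k)$ such that eventually*
$$\operatorname{Bias}(\mathcal T,\theta)\le\sqrt{2\pi}\,b\,\kappa(\nu)+\eta\qquad\text{for all }\theta\in\Theta .$$
*If $nh\tau\to\infty$, their values at the empirical law of the pairs $(Y_i,Y_{i+k})$ obey the same error bound with probability tending to one, under any replacement of $\epsilon n$ observations.*

The minimax bias is thus $\kappa(\nu)\,\epsilon\sqrt{2\pi/(kh)}$ to first order. For $d=1$ there are no nonzero skew-symmetric matrices, and this term vanishes.

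## 4 Numerical Illustration

This section evaluates the leading terms above and involves no simulation. The design of Barick (2026) has $h=n^{-0.55}$ and
$$B=\begin{pmatrix}-0.6&-0.2\\0.1&-0.4\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0.5\\0.5&0.7\end{pmatrix}.$$
In (3.2) we find $A_{12}=-0.17$. The stationary covariance and the time-reversed drift matrix are
$$\Gamma=\frac1{130}\begin{pmatrix}92&49\\49&126\end{pmatrix},\qquad B'\approx\begin{pmatrix}-0.836&0.242\\-0.506&-0.164\end{pmatrix}.$$
Both cross-effects have opposite signs in $B$ and $B'$. The covariance matrix of $\Sigma^{-1/2}(B-B')(X_0-\xi)$ has eigenvalues about $0.364$ and $0.150$, which gives $c\approx0.2506$.

| $n$ | 100 | 200 | 500 | 1000 | 2000 |
|---|---|---|---|---|---|
| Adaptive, $c\sqrt h/2$ | 3.5% | 2.9% | 2.3% | 1.9% | 1.5% |
| Oblivious, $c\sqrt h$ | 7.1% | 5.8% | 4.5% | 3.7% | 3.1% |

*Table 1: Leading term of the level at which $B$ and $B'$ are 1-confusable.*

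For $n\ge500$, both entries lie below 5%, the smallest positive level in that simulation study. This does not contradict its tables, which concern independent Gaussian additive outliers. It indicates that their stability depends on that choice of outliers.

## 5 Conclusion

A bounded contrast does not make drift estimation robust to a fixed fraction of arbitrary outliers at high frequency. In dimension two and above, every procedure based on the law of one-step transitions loses the rotational part of the drift at a contamination level of order $\sqrt h$. Protection comes from the duration of the window, and a single pair at lag $k$ achieves the best first-order constant.

These limits apply to window functionals and additive tests, and do not restrict procedures that use the whole path. We have not matched the constants in Theorem 2, and we have not treated state-dependent diffusion matrices.

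## References

- Barick, S. (2026). Robust inferential methodology for multidimensional diffusion processes. arXiv:2603.13542.
- Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 549–559.
- Diehl, J., Friz, P. and Mai, H. (2016). Pathwise stability of likelihood estimators for diffusions via rough paths. *Ann. Appl. Probab.* 26, 2169–2192.
- Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 552–586.
- Eguchi, S. and Masuda, H. (2025). Robustified Gaussian quasi-likelihood inference for volatility. arXiv:2510.02666.
- Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.
- He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* 21, 314–337.
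- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.
- Hwang, C.-R., Hwang-Ma, S.-Y. and Sheu, S.-J. (1993). Accelerating Gaussian diffusions. *Ann. Appl. Probab.* 3, 897–913.
- Künsch, H. (1984). Infinitesimal robustness for autoregressive processes. *Ann. Statist.* 12, 843–863.
- La Vecchia, D. and Trojani, F. (2010). Infinitesimal robustness for diffusions. *J. Amer. Statist. Assoc.* 105, 703–712.
- Lee, S. and Song, J. (2013). Minimum density power divergence estimator for diffusion processes. *Ann. Inst. Statist. Math.* 65, 213–236.
- Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. *Ann. Statist.* 14, 781–818.
- Muler, N., Peña, D. and Yohai, V. J. (2009). Robust estimation for ARMA models. *Ann. Statist.* 37, 816–840.
- Nakagawa, T. and Shimizu, Y. (2026). Robust estimation via $\gamma$-divergence for diffusion processes. arXiv:2603.04752.
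- Ruwanpathirana, A. K. and Tyagi, H. (2026). RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.

## A Appendix

By a linear change of coordinates we take $\Sigma$ to be the identity, except in the proof of Theorem 4. The norm $\|\cdot\|$ of a signed measure is the total mass of its variation, so two probability measures are at distance at most 2. We write $P_j$ and $P'_j$ for the laws of $(X_0,X_h,\dots,X_{jh})$ under $a$ and $a'$. The corresponding law for Brownian motion started from $\mu$ is $Q_j$. Constants $C$ may change from line to line.

### A1 Proof of Theorems

#### A1.1 Proof of Theorem 1 (Exact confusion level)

**Step 1 (Lower bounds in (i)).** Fix $\eta\in(0,1)$. Let $f=(a-a')/|a-a'|$, with $f=0$ where $a=a'$, and choose $\psi$ by Lemma A.5(c). By (A.3) and (A.7), for small $\tau$,
$$\mathbb E\psi(X_0,X_\tau)-\mathbb E\psi(X'_0,X'_\tau)=\sqrt\tau\int(a-a')(x)\cdot\mathbb E[\Psi(x,Z)Z]\,\mu(dx)+O(\tau)\ge(2c-C\eta)\sqrt\tau,$$
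with $C$ independent of $\eta$. Suppose the processes are confusable at level $\epsilon$. Lemma A.5(b) bounds the left side by $2(2+8\eta)\epsilon$ in the adaptive model, and by $2(1+8\eta)\epsilon$ in the oblivious one. Let $\tau\to0$ and then $\eta\to0$.

**Step 2 (Upper bounds in (i)).** We first match a slightly longer window approximately. Fix $\eta\in(0,1)$, and put $\ell=k+\lfloor\eta k\rfloor$ and $r=\ell+1-k$. Then $\ell h\le(1+\eta)\tau$ and $\ell/r\le2/\eta$.

Lemma A.3 gives contaminations whose $\ell$-window laws differ by $o(\sqrt\tau)$. Their level is at most $(c/2+o(1))\sqrt{(1+\eta)\tau}$ in the adaptive model, and twice this in the oblivious one. Lemma A.4 then makes the $k$-window laws equal, at an additional level of $(12/\eta)\,o(\sqrt\tau)$. Let $\tau\to0$ and then $\eta\to0$.

**Step 3 (Part (ii)).** A common law of $Y_0$ is within total variation distance $\epsilon$ of both $\mu$ and $\mu'$, so $\epsilon\ge\Delta/2$. In the oblivious model it dominates $(1-\epsilon)(\mu\vee\mu')$, so $(1-\epsilon)(1+\Delta)\le1$. These are the lower bounds.

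For the upper bounds, fix an integer $M\ge10$ and take $\ell=2k$, $m=M\ell$. Apply Lemma A.2 with $R=(P_m-P'_m)^+$ and $R'=(P_m-P'_m)^-$. By Lemma A.1, their common mass tends to $\Delta$. The first term in (A.4) vanishes, and the second is at most $10/M$. Lemma A.4 gives exact equality at an additional level of at most $120/M$. Let $\tau\to0$ and then $M\to\infty$. ∎

#### A1.2 Proof of Corollary 1

The density $p$ of $\mu$ is positive and $C^1$, by elliptic regularity. If $d=1$, then $a=\frac12(\log p)'$. Hence $a\ne a'$ implies $\mu\neq\mu'$, and Theorem 1(ii) applies.

If $d\ge2$, choose a skew-symmetric $A$ and $g\in C_c^\infty$ with $A\nabla g\not\equiv0$. The drift $a'=a+p^{-1}A\nabla g$ is Lipschitz. Since $\operatorname{div}(A\nabla g)=0$, its generator satisfies $\int\mathcal L'f\,d\mu=0$ for all $f\in C_c^\infty$. For a well-posed martingale problem this identity implies invariance of $\mu$ (Echeverría's theorem; Ethier and Kurtz, 1986, Theorem 4.9.17).

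By Theorem 1(i), the confusion levels vanish along any subsequence with $kh\to0$. They are also nondecreasing in $k$. If $kh$ is bounded below, compare $k$ with $\lfloor t/h\rfloor$ for a small fixed $t$, and use the uniformity in Theorem 1(i). ∎

#### A1.3 Proof of Theorem 2 (Bernoulli outlier times)

**Step 1 (Part (i)).** We apply Lemma A.4 to the clean processes with $\ell=k$. Then $r=1$, $L=5k+1$, and Lemma A.1 allows $\delta=C\sqrt{kh}$.

Cut a Bernoulli($\epsilon$) sequence into cycles as follows: skip $k$ symbols, then read until a run of $L$ ones is first completed. The cycles are i.i.d. Write their length as $N+L$. This length is aperiodic, because $N-k$ can equal 0 or 1. Moreover,
$$1\le\frac{1-\epsilon}{\epsilon}\le\lambda:=\mathbb E(N-k)\le L\epsilon^{-L}.$$
The lower bound counts the zeros before the first one. The upper bound follows by inspecting disjoint groups of $L$ symbols. The condition on $k$ gives $\epsilon^{-5k}\le h^{-5/11}$, so $\lambda\delta\to0$.

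The stationary version of this regenerative sequence is the limit of its shifts, so its symbols are still i.i.d. Bernoulli($\epsilon$). Take them as $(I_i)$. Lemma A.4 alters only the last $L$ positions of each cycle, where $I_i=1$, and makes the window laws equal.

**Step 2 (Part (ii)).** Let $K=\lceil\log(1/h)/\{2(1/2-\epsilon)^2\}\rceil$, and let $\hat X_i$ be the coordinatewise median of $Y_i,\dots,Y_{i+K-1}$. By Hoeffding's inequality, a strict majority of these points is clean with probability at least $1-h$. On that event each coordinate of $\hat X_i$ lies in the range of the clean values. Hence, for $f,g\in C_c^\infty$, the errors
$$e_i=f(\hat X_i)-f(X_{ih}),\qquad \tilde e_i=g(\hat X_i)-g(X_{ih})$$
have $L^2$ norm at most $C\sqrt{Kh}$.

Fix an integer $J\ge1$, and put $j=JK$ and $t=jh$. Stationarity gives $\mathbb E[f(X_0)\tilde e_0]=\mathbb E[f(X_t)\tilde e_j]$. Therefore
$$\begin{aligned}&\mathbb E\big[f(\hat X_0)\{g(\hat X_j)-g(\hat X_0)\}\big]-\mathbb E\big[f(X_0)\{g(X_t)-g(X_0)\}\big]\\&\qquad=\mathbb E\big[e_0\{g(\hat X_j)-g(\hat X_0)\}\big]-\mathbb E\big[\{f(X_t)-f(X_0)\}\tilde e_j\big].\end{aligned}$$
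By Cauchy–Schwarz, for small $h$ the right side has absolute value at most $C\sqrt{Kh}\sqrt t=Ct/\sqrt J$, with $C$ independent of $J$.

By Dynkin's formula, the clean expectation equals $t\int f\,\mathcal Lg\,d\mu+o(t)$. Its values under the two drifts thus differ by $t\int f\,(a-a')\cdot\nabla g\,d\mu+o(t)$. Choose $f,g$ to make this integral nonzero, and then choose $J$ large. The contaminated expectations differ for all small $h$. They are determined by $\mathcal W_k$ as soon as $k\ge(J+1)K$. ∎

#### A1.4 Proof of Theorem 3 (Additive tests)

Put $T=nh$. The assumptions give $T^{-1/2}=o(\epsilon)$ and $k=o(\epsilon n)$.

**Step 1 (Concentration).** Consider either a clean process or a contamination from Lemma A.3, with $\ell\le2k$. Let $g_i$ be a function of the values and indicators at positions $i,\dots,i+\ell$, the same function for every $i$, with $|g_i|\le1$. Any sum of at most $n+1$ consecutive terms satisfies
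$$\sum_i(g_i-\mathbb Eg_i)=O_P(nT^{-1/2}),\tag{A.1}$$
uniformly in the function.

To see this, condition on the phase of the blocks. Blocks and windows eventually have duration at most 1. Terms $j$ positions apart, with $jh>3$, then have covariance at most four times the mixing coefficient at $jh-3$. By (A3), the conditional variance is $O(n/h)=O(n^2/T)$. The conditional means are periodic with period at most $1/h$, so their sum is within $2n/T$ of the unconditional mean.

**Step 2 (Part (i)).** Take $\psi$ from Step 1 of the proof of Theorem 1, and let $S_n=\sum_i\psi(Y_i,Y_{i+k})$. The two clean means differ by at least $(2c-C\eta-o(1))n\sqrt\tau$. By (A.1), the clean fluctuations are $o_P(n\sqrt\tau)$. By Lemma A.5(a), the adversary moves $S_n$ by at most $(2+8\eta)\epsilon n$. For small $\eta$, the threshold midway between the clean means gives risk tending to zero.

**Step 3 (The attack for (ii)).** Choose $\eta\in(0,1/3)$ with
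$$\tfrac c2\sqrt{1+\eta}<(1-3\eta)\liminf\epsilon/\sqrt\tau .$$
Put $\ell=k+\lfloor\eta k\rfloor$ and $r=\ell+1-k>\eta k$. Subtracting a constant, assume that $\psi_n$ vanishes on the all-zero window. In the notation introduced before Lemma A.4, define
$$F(v)=\int\psi_n\,d\mathcal G(v),\qquad\Lambda=\sup\{|F(v)|:k\le|v|\le\ell+1\}.$$

The adversary first applies Lemma A.3. By (A.1), this changes at most $(1-2\eta)\epsilon n$ values with probability tending to one. On the complementary event the sample is left alone. The adversary then overwrites the first $k$ and the last $\lfloor\eta\epsilon n\rfloor$ values, producing
$$\mathbf 0^k\,u\,\mathbf 0^k\,(v\,\mathbf 0^k)^q\,\mathbf 0\cdots\mathbf 0 .$$
Here $u$ is the remaining middle part, $v$ is a deterministic word with $k\le|v|\le\ell+1$, and $q$ is either $0$ or $q_n=\lfloor\eta\epsilon n/(5k)\rfloor$. This fits the budget for large $n$. We have $q_n\to\infty$ and
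$$S_n=F(u)+qF(v).$$

It suffices to choose one pair $(v,q)$ that forces the same decision under both hypotheses, with probability tending to one. If $\Lambda=\infty$, take $q=q_n$ and $|F(v)|$ so large that it exceeds $|F(u)-t_n|$ with probability at least $1-1/n$ under both hypotheses. It remains to treat $\Lambda<\infty$.

**Step 4 (Reduction to a bounded statistic).** Write $u=u_1\cdots u_N$ and $u_{i:j}=u_i\cdots u_j$, and let $f_i=F(u_{i:i+k})-F(u_{i:i+k-1})$. Appending a letter to a word of length at least $k$ changes $F$ by an amount that depends only on that letter and the preceding $k$. Hence
$$f_i+\dots+f_j=F(u_{i:j+k})-F(u_{i:i+k-1}).$$
In particular, $F(u)=F(u_{1:k})+\sum_{i=1}^{N-k}f_i$, and every sum of at most $r$ consecutive $f_i$ is bounded by $2\Lambda$.

Put $g(u_{i:i+\ell})=f_i+\dots+f_{i+r-1}$. Group the $f_i$ into consecutive batches of $r$, leaving an incomplete batch at each end, and average over the $r$ possible offsets. This gives
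$$\Big|F(u)-\frac1r\sum_{i=1}^{N-\ell}g(u_{i:i+\ell})\Big|\le5\Lambda,\qquad|g|\le2\Lambda .$$
If $\Lambda=0$, then $S_n=0$ and we are done.

Otherwise, Lemma A.3 shows that the means of $r^{-1}\sum_i g(u_{i:i+\ell})$ under the two hypotheses differ by $o(\Lambda n\sqrt\tau/r)=o(\Lambda q_n)$. By (A.1), its fluctuations are $O_P(\Lambda nT^{-1/2}/r)=o_P(\Lambda q_n)$. So there are numbers $s_n$ with $F(u)=s_n+o_P(\Lambda q_n)$ under both hypotheses.

Choose $v$ with $|F(v)|\ge\Lambda/2$. One of $s_n$ and $s_n+q_nF(v)$ is at distance at least $\Lambda q_n/4$ from $t_n$. The corresponding $q$ forces the same decision under both hypotheses. ∎

#### A1.5 Proof of Theorem 4 (Minimax bias)

**Step 1 (Lower bound).** We may assume $\kappa(\nu)>0$. Fix $0<t<\sqrt{2\pi}\,b$. The parameters $(\nu,A\pm tD)$ have the same invariant law, and their constant $c$ equals $2t/\sqrt{2\pi}<2b$. By Theorem 1 they are eventually confusable at level $\epsilon$. Their targets differ by $2t\kappa(\nu)$, so any functional errs by at least $t\kappa(\nu)$ at one of them. Let $t\uparrow\sqrt{2\pi}\,b$.

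**Step 2 (A locally optimal functional).** Fix $\nu_0=(\xi_0,\Gamma_0,\Sigma_0)$, and choose coordinates in which $\Sigma_0$ is the identity. Put $\mu_0=N(\xi_0,\Gamma_0)$ and $\kappa_0=\kappa(\nu_0)$.

The fields $D\Gamma_0^{-1}(x-\xi_0)$, with $D$ skew-symmetric, form a subspace of $L^1(\mu_0;\mathbb R^d)$. On it, the linear form $\varphi(D\Gamma_0^{-1})$ has norm $\kappa_0$. By the Hahn–Banach theorem there is a field $f$ with $|f|\le1$ such that, for all such $D$,
$$\varphi(D\Gamma_0^{-1})=\kappa_0\int f(x)\cdot D\Gamma_0^{-1}(x-\xi_0)\,\mu_0(dx).$$
Choose $\psi$ by Lemma A.5(c) for $f$ and $\mu_0$, with accuracy $\eta'$, and define
$$\mathcal T_{\nu_0}=-\tfrac12\varphi(\Sigma_0\Gamma_0^{-1})+\kappa_0\sqrt{\frac\pi{2\tau}}\ \mathbb E\psi(Y_0,Y_k).\tag{A.2}$$

Since $\psi$ is antisymmetric and $A\mapsto-A$ reverses time, the clean mean of $\psi$ is half the difference of its means under $(\nu,A)$ and $(\nu,-A)$. By (A.3) and (A.7), uniformly on compact parameter sets,
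$$\mathbb E_\theta\psi(X_0,X_\tau)=\sqrt\tau\ \mathbb E_\theta\big[\Psi(X_0,\Sigma^{1/2}Z)\ Z\cdot\Sigma^{-1/2}A\Gamma^{-1}(X_0-\xi)\big]+O(\tau),$$
where $Z$ is independent of $X_0$.

On clean data, (A.2) therefore converges locally uniformly to a continuous function of $\theta$. For $\nu=\nu_0$ and bounded $A$, this function is within $C\eta'$ of $\varphi(B)$. By Lemma A.5(b), contamination changes (A.2) by at most $(1+4\eta')\sqrt{2\pi}\,b\,\kappa_0+o(1)$.

Take $\eta'$ small and use the continuity of $\kappa$. Then $\nu_0$ has a neighbourhood such that eventually $\operatorname{Bias}(\mathcal T_{\nu_0},\theta)\le\sqrt{2\pi}\,b\,\kappa(\nu)+\eta/2$ for all $\theta\in\Theta$ with $\nu$ in that neighbourhood.

**Step 3 (Unknown $\nu$).** Finitely many of these neighbourhoods cover the values of $\nu$ in $\Theta$. Let $u$ range over the sums of two coordinate vectors, possibly equal. Up to a total variation error of at most $2\epsilon\to0$,
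$$u\cdot Y_0\sim N(u\cdot\xi,\,u^\top\Gamma u),\qquad u\cdot(Y_k-Y_0)/\sqrt\tau\sim N(0,\,u^\top\Sigma u+o(1)).$$
Their medians and interquartile ranges give, by polarization, a functional $\hat\nu$ that tends to $\nu$ uniformly. Fix a sufficiently small radius. By the Lebesgue number lemma, eventually some member of the cover contains the ball of that radius around $\hat\nu$, and this ball contains $\nu$. Use (A.2) for the first such member.

For the sample version, (A.1) shows that the empirical quantiles are consistent. It also shows that each of the finitely many clean averages in (A.2), after scaling, has fluctuation $O_P((nh\tau)^{-1/2})=o_P(1)$. Lemma A.5(a) replaces Lemma A.5(b). ∎

### A2 Some Lemmas with Proofs

**Lemma A.1 (Short-time expansion).** *For $t=jh\le1$,*
$$\|P_j-\{1+a(x_0)\cdot(x_j-x_0)\}Q_j\|\le Ct,$$
*where $C$ depends only on $d$, the Lipschitz constant of $a$, and $\int|a|^2d\mu$. In particular, $\|P_j-Q_j\|\le C\sqrt t$. If $\mu=\mu'$, then*
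$$\|P_j-P'_j-(a-a')(x_0)\cdot(x_j-x_0)\,Q_j\|\le Ct.\tag{A.3}$$

*Proof.* Let $\tilde P_j$ be the sampled law of $X_0+a(X_0)u+W_u$, $0\le u\le t$. By Girsanov's theorem, the relative entropy of $P_j$ with respect to $\tilde P_j$ is at most
$$\tfrac12\,\mathbb E\int_0^t|a(X_u)-a(X_0)|^2du\le Ct^2 .$$
Pinsker's inequality gives $\|P_j-\tilde P_j\|\le Ct$.

The density of $\tilde P_j$ with respect to $Q_j$ is $\exp\{a(x_0)\cdot(x_j-x_0)-t|a(x_0)|^2/2\}$. Taylor's formula for translates of the normal density gives $\mathbb E|e^{yZ_1-y^2/2}-1-yZ_1|\le y^2$. Apply this with $y=\sqrt t\,|a(x_0)|$ and integrate against $\mu$. ∎

For a measure $R$ on sequences $(x_0,\dots,x_m)$, let $R^{[j]}$ be its marginal on $(x_j,\dots,x_{j+\ell})$.

**Lemma A.2 (Block exchange).** *Let $m=M\ell$ with $M$ a positive integer, and let $R\le P_m$ and $R'\le P'_m$ be measures of the same mass $\rho>0$. There are adaptive contaminations $U,U'$ of level $\rho/2$, and oblivious ones of level $\rho/(1+\rho)$, such that*
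$$\|\mathcal W_\ell(U)-\mathcal W_\ell(U')\|\le\max_{0\le j\le m-\ell}\|P_\ell-P'_\ell-(R-R')^{[j]}\|+\frac{\|P_\ell-P'_\ell\|+8\rho}{M}.\tag{A.4}$$

*Proof.* Partition $\mathbb Z$ into blocks of $m+1$ indices, with an independent uniform phase. Use fresh randomness in each block.

In the adaptive model, replace a block $x$ of the first process with probability $\frac12(dR/dP_m)(x)$, by a draw from $R'/\rho$. Treat the second process symmetrically. The block laws become $P_m-\frac12(R-R')$ and $P'_m+\frac12(R-R')$.

In the oblivious model, make the same replacements with constant probability $\rho/(1+\rho)$. The block laws become $(P_m+R')/(1+\rho)$ and $(P'_m+R)/(1+\rho)$.

In either model, condition on the phase. If the window lies within one block, its two laws differ by at most the first term of (A.4). Otherwise it meets two blocks, which happens with probability $\ell/(m+1)\le1/M$. Each block is replaced with probability at most $\rho$, so each window law is then within $4\rho$ of the clean one. This proves (A.4).

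The construction is a factor of the product of a mixing system and a cyclic rotation, so it is ergodic. ∎

**Lemma A.3 (Approximate matching).** *Let $\mu=\mu'$ and $s=\ell h\to0$. Uniformly in $\ell$, Lemma A.2 can be applied with blocks of duration $o(1)$ and $\rho=(c+o(1))\sqrt s$, so that*
$$\|\mathcal W_\ell(U)-\mathcal W_\ell(U')\|=o(\sqrt s).$$

*Proof.* Fix $M$ and a small $\zeta>0$. For small $s$ we construct $R,R'$ with $\rho=(c+O(\zeta))\sqrt s$, such that the first term of (A.4) is $O(\zeta)\sqrt s$. The implied constants will depend only on $c$. The second term is at most $C\sqrt s/M$. Letting $\zeta\to0$ and $M\to\infty$ slowly enough then proves the lemma.

**Step 1 (Discretization).** Let $p$ be the density of $\mu$. Choose finitely many disjoint cubes $\Omega_q$ and nonzero vectors $v_q$ with
$$\int\Big|(a-a')p-\sum_qv_q\frac{\mathbf 1_{\Omega_q}}{|\Omega_q|}\Big|\,dx\le\zeta .$$
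Define
$$g_q(z)=\zeta|v_q|\log\big(1+e^{v_q\cdot z/(\zeta|v_q|)}\big),\qquad c_q=\mathbb Eg_q(Z).$$
Then $g_q(z)-g_q(-z)=v_q\cdot z$, and $\log g_q$ is $\zeta^{-1}$-Lipschitz. Since $0\le g_q(z)-(v_q\cdot z)^+\le\zeta|v_q|$, we also have $\sum_qc_q=c+O(\zeta)$.

**Step 2 (Stationary tilted increments).** For each $q$, give $(z_1,\dots,z_\ell)$ the density $g_q(\ell^{-1/2}\sum_iz_i)/c_q$ with respect to the standard Gaussian law. This law is exchangeable, so its first and last $\ell-1$ coordinates have the same distribution. It therefore extends to a stationary Markov chain $(z_i)_{i\ge1}$ of order $\ell-1$.

By the Gaussian logarithmic Sobolev inequality (Gross, 1975), a density with $\lambda$-Lipschitz logarithm has relative entropy at most $\lambda^2/2$ with respect to the standard Gaussian law. The initial density has $\lambda=1/\zeta$, and each transition density has $\lambda=1/(\zeta\sqrt\ell)$. By the chain rule, the relative entropy of $(z_1,\dots,z_m)$ is at most
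$$\frac1{2\zeta^2}+\frac{m-\ell}{2\zeta^2\ell}=\frac M{2\zeta^2}.$$
The densities of $(z_1,\dots,z_m)$ are thus uniformly integrable, uniformly in $\ell$. In particular, $\sqrt h(z_1+\dots+z_j)\to0$ in probability as $s\to0$, uniformly in $j\le m$, because this holds under the Gaussian law.

**Step 3 (Patches).** Let $x_0$ be uniform on $\Omega_q$ and independent of $(z_i)$. Let $R_q^\pm$ be the law of $\big(x_0\pm\sqrt h(z_1+\dots+z_i)\big)_{0\le i\le m}$, and put $R^\pm=\sum_qc_qR^\pm_q$. By Step 1 and (A.3),
$$\|s^{-1/2}(P_\ell-P'_\ell)-(R^+-R^-)^{[0]}\|\le\zeta+O(\sqrt s).$$

Given $(z_i)$, the position at index $j$ is uniform on a translate of $\Omega_q$. By Step 2, the translation tends to zero in probability. The joint law of this position and $(z_i)$ is therefore within $o(1)$, in norm, of the joint law of $x_0$ and $(z_i)$. Since $(z_i)$ is stationary,
$$\max_{0\le j\le m-\ell}\|(R^\pm)^{[j]}-(R^\pm)^{[0]}\|\to0 .$$

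**Step 4 (Domination).** The density of $R_q^\pm$ with respect to $Q_m$ is a fixed $\mu$-integrable function of $x_0$ times a uniformly integrable function of the increments. Hence there is $K$, independent of $\ell$ and $h$, with $\|R^\pm-R^\pm\wedge KQ_m\|\le\zeta$.

By Lemma A.1, replacing $Q_m$ here by $P_m$ or $P'_m$ costs at most $CK\sqrt{Ms}\to0$. Take
$$R=\sqrt s\,(R^+\wedge KP_m),\qquad R'=\sqrt s\,(R^-\wedge KP'_m),$$
and scale the heavier of the two down to the mass of the other. The results differ from $\sqrt sR^+$ and $\sqrt sR^-$ by $O(\zeta)\sqrt s$. Once $K\sqrt s\le1$, they satisfy $R\le P_m$ and $R'\le P'_m$. ∎

A *word* is a finite sequence $u$ of points of $\mathbb R^d$, and $|u|$ is its length. Let $\mathbf 0^k$ consist of $k$ copies of the origin. Let $\mathcal G(u)$ be the sum of the unit masses at the $|u|+k$ windows of length $k+1$ in $\mathbf 0^ku\,\mathbf 0^k$. We extend $\mathcal G$ linearly to signed measures on words.

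**Lemma A.4 (Exact matching).** *Let $k\le\ell$, $r=\ell+1-k$ and $L=4k+\ell+1$. Let $U,U'$ be contaminations with $\|\mathcal W_\ell(U)-\mathcal W_\ell(U')\|\le\delta$. Cut $\mathbb Z$ into cycles by an independent, stationary, aperiodic renewal process with cycle length $N+L$, where*
$$N\ge k,\qquad\mathbb EN=k+\lambda r,\qquad1\le\lambda\le1/\delta .$$
*The last $L$ entries of each cycle can be overwritten, independently of the data, so that the resulting contaminations satisfy $\mathcal W_k(Y)=\mathcal W_k(Y')$.*

*In particular, for $0<\delta\le1$, exact equality costs an additional level of at most $6\ell\delta/r$, and oblivious contaminations remain oblivious.*

*Proof.* Put $E=\mathcal W_\ell(U)-\mathcal W_\ell(U')=E^+-E^-$ and $D=\mathcal W_k(U)-\mathcal W_k(U')$. Let $\Pi$ denote projection onto the first $k$ letters.

For a word of length $j\ge k$, the measure $\mathcal G$ counts $j-k$ interior windows and $2k$ edge windows. Each edge window depends only on the first $k$ or the last $k$ letters. By stationarity,
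$$\mathbb E\,\mathcal G(U_1\cdots U_j)-\mathbb E\,\mathcal G(U'_1\cdots U'_j)=(j-k)D+\mathcal G(\Pi E).$$
Taking $j=\ell+1$ gives $\mathcal G(E)=rD+\mathcal G(\Pi E)$. For the retained stretch of random length $N$, the difference is therefore
$$\lambda rD+\mathcal G(\Pi E)=\lambda\,\mathcal G(E)-(\lambda-1)\,\mathcal G(\Pi E).\tag{A.5}$$

Overwrite the end of each cycle with $\mathbf 0^kv_1\mathbf 0^kv_2\mathbf 0^k$, where $|v_1|=\ell+1$ and $|v_2|=k$. Draw these words independently from the following measures, placing the missing mass on the all-zero word.

| | $v_1$ | $v_2$ |
|---|---|---|
| for $Y$ | $\lambda E^-$ | $(\lambda-1)\Pi E^+$ |
| for $Y'$ | $\lambda E^+$ | $(\lambda-1)\Pi E^-$ |

This is possible because $E^+$ and $E^-$ have equal mass, at most $\delta/2$.

Because the separators have length $k$, every window of length $k+1$ meets exactly one retained stretch or inserted word. The window counts of a cycle are thus the sum of $\mathcal G$ over its three words. The inserted words contribute the expected difference $-\lambda\mathcal G(E)+(\lambda-1)\mathcal G(\Pi E)$, which cancels (A.5). By the renewal-reward formula, the window law is the expected count per cycle divided by $\mathbb EN+L$. Hence $\mathcal W_k(Y)=\mathcal W_k(Y')$.

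An aperiodic stationary renewal process with i.i.d. marks is mixing, so ergodicity is preserved. For the last claim, let $N-k$ be geometric on $\{0,1,\dots\}$ with mean $r/\delta$. The overwritten fraction is $L/(L+\mathbb EN)\le6\ell\delta/r$. ∎

For the final lemma, let $w:\mathbb R^d\to\mathbb R^d$ be bounded and Lipschitz, and let $0<\gamma<1$. Put $H(t)=\max\{-1,\min\{t,1\}\}$ and $\chi(t)=(1-\gamma\log^+t)^+$, and define
$$\Psi(x,z)=H(w(x)\cdot z)\,\chi(|z|),\qquad\psi(x,y)=\Psi\Big(\frac{x+y}2,\frac{y-x}{\sqrt\tau}\Big).\tag{A.6}$$
Then $|\psi|\le1$ and $\psi(y,x)=-\psi(x,y)$. Since $\chi$ vanishes beyond $e^{1/\gamma}$,
$$|\psi(x,x+\sqrt\tau z)-\Psi(x,z)|\le C_{w,\gamma}\sqrt\tau.\tag{A.7}$$

Boundedness alone would allow one outlier to change $\sum_i\psi(y_i,y_{i+k})$ by 4. The slow decay of $\chi$ reduces this to nearly 2, which the sharp constants require.

**Lemma A.5 (A statistic of small sensitivity).** *Parts (a) and (b) hold for all sufficiently small $\tau$.*

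*(a) If two finite sequences $x,y$ differ in at most $p$ places, then*
$$\Big|\sum_i\psi(y_i,y_{i+k})-\sum_i\psi(x_i,x_{i+k})\Big|\le(2+8\gamma)p .$$

*(b) At level $\epsilon$, the quantity $|\mathbb E\psi(Y_0,Y_k)-\mathbb E\psi(X_0,X_\tau)|$ is at most $(2+8\gamma)\epsilon$ in the adaptive model, and at most $(1+8\gamma)\epsilon$ in the oblivious model.*

*(c) For every measurable field $f$ with $|f|\le1$ and every $\eta\in(0,1)$, there are $w$ and $\gamma\le\eta$ with*
$$\big\|\mathbb E[\Psi(\cdot,Z)Z]-\sqrt{2/\pi}\,f\big\|_{L^2(\mu)}\le\eta .$$

*Proof.* **Step 1 (Closed polygons).** We claim that, for small $\tau$, any points $u_0,\dots,u_j=u_0$ with $j\ge2$ satisfy
$$\Big|\sum_{i=1}^j\psi(u_{i-1},u_i)\Big|\le j-2+2\gamma j.\tag{A.8}$$
By antisymmetry it suffices to bound the sum from above. Put $z_i=(u_i-u_{i-1})/\sqrt\tau$, write the $i$th term as $H_i\chi_i$ according to (A.6), and let $\chi_*=\min_i\chi_i$.

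The longest edge has weight $\chi_*$. Since $\sum_iz_i=0$, the second longest is at least $1/j$ times as long, so its weight is at most $\chi_*+\gamma\log j$. Hence
$$\sum_iH_i\chi_i\le\chi_*\sum_iH_i+\sum_i(\chi_i-\chi_*)\le\chi_*\sum_iH_i+(j-2)(1-\chi_*)+\gamma\log j .$$

If $\chi_*>0$, then all $|z_i|\le e^{1/\gamma}$, and so
$$\sum_iH_i\le\sum_iH(t_i)+C_{w,\gamma}j^2\sqrt\tau,\qquad t_i=w(u_0)\cdot z_i .$$
If some $t_i\le-1$, then $\sum_iH(t_i)\le j-2$. Otherwise $\sum_iH(t_i)\le\sum_it_i=0\le j-2$.

Combining these estimates with the trivial bound $j$, we obtain
$$\sum_iH_i\chi_i\le j-2+\gamma j+\min\{2,C_{w,\gamma}j^2\sqrt\tau\}.$$
The last term is at most $(2C_{w,\gamma})^{1/2}\tau^{1/4}j$. This proves (A.8).

**Step 2 (Part (a)).** Treat each residue class modulo $k$ separately, and split its altered positions into maximal runs. An interior run of $m$ points affects $m+1$ terms. The altered path, followed by the original path in reverse, is a closed polygon with $2m+2$ edges. By (A.8), the sum changes by at most $2m+2\gamma(2m+2)\le(2+8\gamma)m$. A run touching an end of the sequence affects at most $m$ terms, and changes the sum by at most $2m$.

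**Step 3 (Part (b)).** The adaptive bound follows from (a) by taking expectations, dividing by the sequence length, and letting the length tend to infinity.

For the oblivious bound, note first that
$$|\mathbb E\psi(X_0,X_{j\tau})|\le C\sqrt{j\tau}\qquad(j\ge1).$$
For $j\tau\le1$ this follows from Lemma A.1, (A.7) and the oddness of $\Psi$ in $z$. For $j\tau>1$ it is trivial.

Condition on $(I_i)$, which leaves the law of $X$ unchanged. Within a residue class, consider an interior run of $m$ positions with $I_i=1$. Close the altered path by the chord between its two clean endpoints. By (A.8) with $j=m+2$, the altered sum is within $(1+6\gamma)m$ of the value of $\psi$ on the chord.

The chord and the $m+1$ clean terms have means of total size at most $4Cm\sqrt\tau$, which is at most $2\gamma m$ for small $\tau$. The expected change is therefore at most $(1+8\gamma)m$ in absolute value. The same bound holds for an end run, whose altered sum has absolute value at most $m$. Sum over the runs and average as before.

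**Step 4 (Part (c)).** Gaussian integration by parts gives
$$\Phi(v):=\mathbb E[H(v\cdot Z)Z]=v\,\mathbb P(|v\cdot Z|\le1).$$
This is a Lipschitz homeomorphism of $\mathbb R^d$ onto the open ball of radius $\sqrt{2/\pi}$. Approximate the bounded field $\Phi^{-1}\big((1-\eta/2)\sqrt{2/\pi}\,f\big)$ in $L^2(\mu)$ by a bounded Lipschitz field $w$. Inserting the factor $\chi$ changes $\Phi(w(x))$ by at most $\mathbb E[|Z|(1-\chi(|Z|))]$, which tends to zero with $\gamma$. ∎
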